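# Maximizing quasiconvex functions over extreme points: Baire classes and examples in $c_0$

Claude

*Autonomous unpublished manuscript*

**Abstract**

In finite dimension, an arbitrary quasiconvex function has the same supremum on a compact convex set as on its extreme points. We study how much regularity this formula requires in Banach spaces. On compact convex sets it holds for quasiconvex functions of the first Baire class, while it may fail in the second class. Our main result shows that on noncompact sets the failure can occur arbitrarily late. For every countable ordinal $\alpha$ we construct a closed bounded convex subset of $c_0$ on which the formula holds for all quasiconvex functions of Baire class $\alpha$, but fails for a Borel one. We also construct such a set on which it holds for all Borel quasiconvex functions, although the set is not contained in the linear span of its extreme points. No separable weakly compact convex set has the latter property.

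**Key words** Quasiconvex maximization; Extreme points; Maximum principle; Baire classes; Coanalytic ideals.

**Mathematics subject classification 2020** 90C26; 46A55; 26B25; 54H05

## 1 Introduction

Maximization of a quasiconvex function $f$ on a closed convex set $K$ rests on the formula

$$\sup_{x\in K}f(x)=\sup_{x\in\operatorname{ext}K}f(x). \tag{1}$$

Flores-Bazán, Flores-Bazán and Vera [6, Theorem 3.11] prove (1) for sets $K\subseteq\mathbb R^n$ containing no lines, under an assumption on extreme directions which is vacuous when $K$ is bounded. Their theorem requires no semicontinuity, and they remark that part of their results persists in normed spaces. We ask how much of this freedom from regularity assumptions survives there.

The two ends of the scale are easy to describe. Formula (1) holds for all quasiconvex functions exactly when $K=\operatorname{conv}(\operatorname{ext}K)$, and for all lower semicontinuous ones exactly when $K=\overline{\operatorname{conv}}(\operatorname{ext}K)$.

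More is known for compact $K$. Bauer's principle [1] covers upper semicontinuous quasiconvex functions; see also [14]. Affine functions of the first Baire class were treated by Choquet (see [12], and [4] for nonmetrizable sets), and convex ones by Saint Raymond [13]. The results of Dostál, Lukeš and Spurný [3] on convex sets which are both $F_\sigma$ and $G_\delta$ cover two-valued quasiconvex functions of the first class. An affine example of Choquet [12] shows that (1) may fail in the second class. We first complete these results by proving (1) for all quasiconvex functions of the first class on compact convex subsets of Banach spaces (Theorem 3.2).

One might then expect that whenever (1) fails on a set, it fails for some function of low class. Theorem 4.1, our main result, shows that no countable bound exists for closed bounded convex subsets of $c_0$. On one such set, (1) holds for all quasiconvex functions with analytic sublevel sets and fails for one with coanalytic sublevel sets. We know of no earlier closed convex set on which (1) holds throughout the second class without holding for all quasiconvex functions.

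The closest earlier constructions are those of Jayne and Rogers [8] and Kaufman [10], which give closed bounded convex sets with non-Borel sets of extreme points. We share with them the idea of expressing extremality by a coanalytic condition. Here, however, *every* proper convex subset of $K$ containing $\operatorname{ext}K$ must be complicated, and this requires control of the decompositions of every point of $K$. The complexity comes from iterated products of filters, an idea of Katětov [9] developed by Debs and Saint Raymond [2].

Section 2 collects the descriptive set theory that we need. Section 3 deals mainly with compact and weakly compact sets. Section 4 contains the construction in $c_0$.

## 2 Basic definitions and preliminaries

We write $\mathbb N\doteq\{1,2,\dots\}$. Throughout, $K$ is a nonempty separable closed bounded convex subset of a real Banach space, with the norm topology. A function $f:K\to\mathbb R$ is *quasiconvex* if the sets

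$$S_\lambda(f)\doteq\{x\in K: f(x)\le\lambda\},\qquad \hat S_\lambda(f)\doteq\{x\in K: f(x)<\lambda\}$$

are convex for all $\lambda\in\mathbb R$.

Continuous functions have Baire class $0$. A function has Baire class $\alpha\ge1$ if it is the pointwise limit of a sequence of functions of classes smaller than $\alpha$. The additive Borel classes are denoted by $\mathbf\Sigma^0_\xi$. We use the following facts about Polish spaces [11, Sections 14, 22 and 24].

- **(F1)** If $f$ has Baire class $\alpha$, then $\hat S_\lambda(f)\in\mathbf\Sigma^0_{\alpha+1}$. If $\alpha=1$, then $S_\lambda(f)$ is a $G_\delta$ set, and the restriction of $f$ to any nonempty closed set has a point of continuity.
- **(F2)** The classes $\mathbf\Sigma^0_\xi$, $1\le\xi<\omega_1$, are stable under continuous preimages and exhaust the Borel sets. None contains all Borel subsets of $\{0,1\}^{\mathbb N}$.
- **(F3)** Analytic sets are stable under countable unions and intersections, finite products, and Borel images and preimages. Two disjoint analytic sets can be separated by a Borel set.

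A set is *coanalytic* if its complement is analytic.

**Theorem 2.1** (Choquet, see [12]; Edgar [5]). *Assume that $K$ is compact, or that the ambient space has the Radon–Nikodým property. Then every point of $K$ is the barycenter of a Borel probability measure on $K$ whose completion is carried by $\operatorname{ext}K$.*

The subsets of a countably infinite set $D$ are identified with the points of $\{0,1\}^D$.

**Definition 2.2.** An *ideal* on $D$ is a family $\mathcal I$ of subsets of $D$ which is closed under subsets and finite unions, contains all finite sets, and does not contain $D$. Set $\mathcal I^*\doteq\{D\setminus M:M\in\mathcal I\}$. We say that $\mathcal I$ *codes* $P\subseteq\{0,1\}^{\mathbb N}$ if there is a continuous map $t\mapsto M_t$ with $M_t\in\mathcal I^*$ for $t\in P$ and $M_t\in\mathcal I$ for $t\notin P$.

Let $\mathrm{Seq}$ be the tree of finite sequences of positive integers, with root $\emptyset$. The *children* of a node $\sigma$ are the sequences $\sigma^\frown l$, $l\in\mathbb N$. For $\tau\in\mathbb N^{\mathbb N}$, its initial segment of length $l$ is $\tau|l$.

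Part (a) below is a form of Katětov's construction [9], and part (b) uses a fixed point of the same operation.

**Proposition 2.3.** *The following assertions hold:*

(a) *every Borel subset of $\{0,1\}^{\mathbb N}$ is coded by some Borel ideal on $\mathbb N$;*

(b) *there is a coanalytic ideal on $\mathbb N$ which codes all Borel subsets of $\{0,1\}^{\mathbb N}$.*

*Proof.* We may replace $\mathbb N$ by any countably infinite set $D$. Every ideal codes every clopen set, with $M_t\in\{\emptyset,D\}$. By the monotone class theorem, it suffices in each part to pass from sets $P_n$ to their monotone limit $P$.

(a): Let $P_n$ be coded by the Borel ideal $\mathcal I_n$ through $t\mapsto M^n_t$. Let $\mathcal I$ consist of the sets $M\subseteq\mathbb N^2$ whose $n$-th section belongs to $\mathcal I_n$ for all but finitely many $n$. This is a Borel ideal, and $M_t\doteq\bigcup_n\{n\}\times M^n_t$ shows that it codes $P$.

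(b): Call a node $\sigma$ *large for* $M\subseteq\mathrm{Seq}$ if it belongs to a set $L\subseteq\mathrm{Seq}$ such that each node of $L$ has infinitely many children in $L$ and is an initial segment of a member of $M$. A node with infinitely many large children is large. Set

$$\mathcal I\doteq\{M\subseteq\mathrm{Seq}:\ \emptyset\text{ is not large for }M\}.$$

This family is coanalytic, since the conditions on $(M,L)$ are Borel. It is closed under subsets, contains the finite sets, and does not contain $\mathrm{Seq}$.

Suppose that $M,M'\in\mathcal I$ and that $L$ witnesses $M\cup M'\notin\mathcal I$. Let $L'$ consist of the nodes of $L$ which are large neither for $M$ nor for $M'$. Then $\emptyset\in L'$, and each node of $L'$ has infinitely many children in $L'$. Since $M\in\mathcal I$, some $\sigma\in L'$ has no extension in $M$. The nodes of $L'$ extending $\sigma$ therefore witness that $\sigma$ is large for $M'$, a contradiction. Thus $\mathcal I$ is an ideal.

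If $M\notin\mathcal I$, then $\{\sigma:n^\frown\sigma\in M\}\notin\mathcal I$ for infinitely many $n$. Hence, if $\mathcal I$ codes $P_n$ through $M_t^n$, it codes $P$ through $M_t\doteq\{n^\frown\sigma:n\in\mathbb N,\ \sigma\in M^n_t\}$. □

**Lemma 2.4.** *Let $\mathcal I$ be a coanalytic ideal on $\mathbb N$. There is a labelling $b:\mathrm{Seq}\setminus\{\emptyset\}\to\mathbb N$, strictly increasing along branches, such that the sets not in $\mathcal I$ are exactly the sets $\{b(\tau|l):l\in\mathbb N\}$, $\tau\in\mathbb N^{\mathbb N}$.*

*Proof.* The increasing enumerations of the sets not in $\mathcal I$ form a nonempty analytic subset of $\mathbb N^{\mathbb N}$. It is the first projection of a closed set $F\subseteq(\mathbb N\times\mathbb N)^{\mathbb N}$. Map $\mathrm{Seq}$ onto the tree of initial segments of members of $F$, sending the root to the root and the children of each node onto the children of its image. The branches of $\mathrm{Seq}$ are then mapped onto $F$. Let $b(\sigma)$ be the first component of the last term of the image of $\sigma$. □

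## 3 Maximizing on compact and weakly compact sets

The proof of the next lemma combines an exhaustion of measures, as in Choquet's barycentric theorem and in [3], with the theorem of Fremlin and Talagrand [7] on countable convex combinations in convex $G_\delta$ sets. We include the argument for the latter.

**Lemma 3.1.** *Let $f:K\to\mathbb R$ be quasiconvex and of the first Baire class. Let $\mu$ be a Borel probability measure on $K$ with barycenter $x$. If $f\le\lambda$ $\mu$-almost everywhere, then $f(x)\le\lambda$.*

*Proof.* Fix $\varepsilon>0$ and set $B\doteq S_{\lambda+\varepsilon}(f)$, a convex $G_\delta$ set. For a nonzero finite positive measure $\nu$, let $r(\nu)$ be the barycenter of $\nu/\nu(K)$. Call $\nu$ *admissible* if $r(\nu)\in B$.

We claim that every nonzero $\nu\le\mu$ dominates an admissible measure. Let $Z$ be the support of $\nu$ and $F\doteq\overline{\operatorname{conv}}\,Z$. The set $S_\lambda(f)\cap Z$ is dense in $Z$, so $S_\lambda(f)\cap F$ is dense in $F$. A point of continuity $z$ of $f|_F$ therefore satisfies $f(z)\le\lambda$, and $B$ contains all points of $F$ within some distance $\delta>0$ of $z$.

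Choose a finite convex combination $\sum_k t_kz_k$ of points of $Z$ within $\delta/2$ of $z$. Let $\nu_k$ be the normalized restriction of $\nu$ to the ball of radius $\delta/2$ about $z_k$. A small positive multiple of $\sum_kt_k\nu_k$ is dominated by $\nu$ and is admissible. This proves the claim.

As long as the remainder is nonzero, choose an admissible $\mu_n\le\mu-\sum_{k<n}\mu_k$ whose mass is at least half the supremum of the possible masses. Then $\mu=\sum_n\mu_n$. Otherwise the final remainder would dominate an admissible $\nu$, and $\nu(K)\le2\mu_n(K)\to0$. Hence

$$x=\sum_na_nx_n,\qquad a_n>0,\quad\sum_na_n=1,\quad x_n\in B.$$

If the sum is finite, then $x\in B$. Otherwise, let $\Theta$ be $[0,1]^{\mathbb N}$ without the constant sequences $\mathbf0$ and $\mathbf1$. The map

$$q(\theta)\doteq\frac{\sum_n\theta_na_nx_n}{\sum_n\theta_na_n}$$

is continuous on $\Theta$. Thus $q^{-1}(B)$ is a $G_\delta$ set, and it is dense because it contains all finitely supported $\theta\in\Theta$. By Baire's theorem, some $\theta$ satisfies $q(\theta)\in B$ and $q(\mathbf1-\theta)\in B$. The point $x$ lies between these two points, so $x\in B$. Since $\varepsilon$ is arbitrary, $f(x)\le\lambda$. □

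**Theorem 3.2.** *Assume that $K$ is compact, or that the ambient space has the Radon–Nikodým property. Then (1) holds for every quasiconvex $f:K\to\mathbb R$ of the first Baire class.*

*Proof.* We may assume that $\lambda\doteq\sup_{\operatorname{ext}K}f$ is finite. Apply Lemma 3.1 to the measures given by Theorem 2.1. □

The theorem includes both lower and upper semicontinuous functions. It fails in the second class, even on a set where no convex function bounded above violates (1).

**Example 3.3.** Let $K\doteq\{(u_n/n)_n:u\in[0,1]^{\mathbb N}\}\subseteq c_0$. Both $K$ and $\operatorname{ext}K$ are compact, so $B\doteq\operatorname{conv}(\operatorname{ext}K)$ is an $F_\sigma$ set. For points of $B$, the sequence $u$ takes finitely many values, so $B\ne K$. The function equal to $0$ on $B$ and to $1$ elsewhere is quasiconvex, has Baire class two, and violates (1).

On the other hand, every point of $K$ is the midpoint of an extreme point and a point of $K$. A convex function $f$ bounded above thus satisfies $2\sup_Kf\le\sup_{\operatorname{ext}K}f+\sup_Kf$, which gives (1).

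On weakly compact sets, any failure of (1) is detected by a Borel function. This follows from a standard reflection argument.

**Proposition 3.4.** *Assume that $\operatorname{ext}K$ is analytic, as is the case when $K$ is weakly compact. If (1) holds for all Borel quasiconvex functions, then $K=\operatorname{conv}(\operatorname{ext}K)$.*

*Proof.* A separable weakly compact convex set is weakly metrizable, so its extreme points form a $G_\delta$ set [12].

Let $A\subseteq K$ be analytic and $x\in K\setminus\operatorname{conv}A$. The set

$$G_n\doteq\{(x_1,\dots,x_n)\in K^n:x\notin\operatorname{conv}\{x_1,\dots,x_n\}\}$$

is open and contains $A^n$. Suppose that $A_1\times\dots\times A_n\subseteq G_n$, with analytic factors. The points $a$ for which $\{a\}\times A_2\times\dots\times A_n\not\subseteq G_n$ form an analytic set disjoint from $A_1$. By (F3), we may enlarge $A_1$ to a Borel set while keeping the product in $G_n$.

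Treating each factor of $A^n$ in turn and intersecting the resulting sets, we obtain a Borel set $B_n\supseteq A$ with $(B_n)^n\subseteq G_n$. Thus $A'\doteq\bigcap_nB_n$ is a Borel superset of $A$ with $x\notin\operatorname{conv}A'$.

Since $\operatorname{conv}A'$ is analytic, we may iterate to get $A\subseteq A'\subseteq\operatorname{conv}A'\subseteq A''\subseteq\cdots$. The union $B$ is Borel and convex, and it misses $x$. For $A=\operatorname{ext}K$, the function equal to $0$ on $B$ and to $1$ elsewhere violates (1). □

## 4 Maximizing on closed bounded convex subsets of $c_0$

**Theorem 4.1.** *The following assertions hold.*

(a) *For every countable ordinal $\alpha$ there is a closed bounded convex set $K\subseteq c_0$ such that (1) holds for every quasiconvex function of Baire class $\alpha$, and fails for some Borel quasiconvex function $f:K\to\{0,1\}$.*

(b) *There is a closed bounded convex set $K\subseteq c_0$ such that (1) holds for every quasiconvex function with analytic sublevel sets, in particular for every Borel one, and fails for some quasiconvex $f:K\to\{0,1\}$ with coanalytic sublevel sets.*

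*In both cases $K\not\subseteq\operatorname{span}(\operatorname{ext}K)$. Moreover, for each function for which (1) is asserted and each $x\in K$, there is $e\in\operatorname{ext}K$ with $f(e)\ge f(x)$.*

A point of $K$ will be a sequence of blocks, each of which is either *pure* or not. Linear constraints will force any perturbation of one block to be passed along a branch of $\mathrm{Seq}$, through the blocks named by the labels of Lemma 2.4. A pure block cannot pass on any perturbation, whereas a block which is not pure can pass on all of them. A point will therefore be extreme exactly when its non-pure blocks form a set of the ideal.

### 4.1 Blocks and an interpolation lemma

Let $\Lambda\doteq\{0\}\cup(\mathbb N\times\mathbb N\times\mathrm{Seq})$. Equip $\Omega_0\doteq\mathbb R^{\Lambda\times\mathbb N}$ with the standard Gaussian product measure. Let $\mathbb P$ be its product with Lebesgue measure on $\Omega\doteq\Omega_0\times[0,1]$. The coordinates $\gamma_{ij}$ of $\Omega_0$, for $i\in\Lambda$ and $j\in\mathbb N$, are regarded as functions on $\Omega$. We write

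$$\langle g,h\rangle\doteq\int_\Omega gh\,d\mathbb P,\qquad \Gamma g\doteq(\langle g,\gamma_{ij}\rangle)_{i,j}\in\ell_2(\Lambda\times\mathbb N)\quad(g\in L^\infty(\Omega)).$$

A *block* is an element of the convex cone

$$C\doteq\{(m,g)\in\mathbb R\times L^\infty(\Omega):0\le g\le m\}.$$

It is *pure* if $g\in\{0,m\}$ almost everywhere.

**Lemma 4.2.** *Let $z=(m,g)\in C$.*

(a) *If $z$ is pure and $z\pm\tilde z\in C$, then $\tilde z$ is a real multiple of $z$.*

(b) *If $z$ is not pure and $(t_i)_{i\in\Lambda}$ are arbitrary real numbers, there is a pure block $z'=(m',g')$ with $z-z'\in C$ such that, for every $i\in\Lambda$,*

$$j\langle g',\gamma_{ij}\rangle=t_i\ \text{ for all large }j,\qquad |j\langle g',\gamma_{ij}\rangle-t_i|\le1+|t_i|\ \text{ for all }j. \tag{2}$$

*Proof.* (a): Write $\tilde z=(\tilde m,\tilde g)$. The inclusions force $\tilde g=0$ on $\{g=0\}$ and $\tilde g=\tilde m$ on $\{g=m\}$. Thus $\tilde z=(\tilde m/m)z$ if $m>0$, and $\tilde z=0$ if $m=0$.

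(b): Choose $\delta>0$ such that $A\doteq\{\delta\le g\le m-\delta\}$ has measure $a>0$. In particular, $\delta\le m-\delta$.

For every unit vector $\xi\in\ell_2$, the function $G\doteq\sum\xi_{ij}\gamma_{ij}$ is standard Gaussian. Hence $\mathbb P(|G|<a/2)\le a/2$ and $\int_A|G|\,d\mathbb P\ge a^2/4$. The set $\Gamma(\{u:|u|\le\frac12\mathbf1_A\})$ is convex and weakly compact, and its support function at $\xi$ is $\frac12\int_A|G|\,d\mathbb P$. It therefore contains the closed ball of radius $\rho\doteq a^2/8$ about the origin.

Set $u_0\doteq\mathbf1_{\{g>m-\delta\}}+\frac12\mathbf1_A$. We make three successive choices:

- a finite set $F\subseteq\Lambda\times\mathbb N$ outside which $\Gamma u_0$ has $\ell_2$-norm at most $\rho/2$;
- a number $\eta\in\,]0,\delta]$ with $\eta j\le1$ for all $(i,j)\in F$;
- integers $J_i$ such that $(i,j)\notin F$ for $j\ge J_i$, and $\sum_i\sum_{j\ge J_i}t_i^2/(\eta j)^2\le\rho^2/4$.

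Define $v_{ij}\doteq\langle u_0,\gamma_{ij}\rangle$ on $F$, $v_{ij}\doteq t_i/(\eta j)$ for $j\ge J_i$, and $v_{ij}\doteq0$ otherwise. Then $\|v-\Gamma u_0\|_2\le\rho$. Hence $v=\Gamma u$ for some $u$ with $0\le u\le1$ and $u=u_0$ outside $A$.

We now replace $u$ by an indicator function, using the usual purification along the second variable. Fix Borel representatives and set

$$A'\doteq\Big\{(\omega,s)\in A:\int_0^s\mathbf1_A(\omega,s')\,ds'\le\int_0^1(u\mathbf1_A)(\omega,s')\,ds'\Big\},\qquad \chi\doteq\mathbf1_{A'}+\mathbf1_{\{g>m-\delta\}}.$$

The functions $\chi$ and $u$ have the same integral over each fibre $\{\omega\}\times[0,1]$, so $\Gamma\chi=v$.

Take $z'\doteq(\eta,\eta\chi)$. We have $g\ge\eta$ where $\chi=1$, and $g\le m-\eta$ where $\chi=0$. Thus $z-z'\in C$. Finally, $j\langle g',\gamma_{ij}\rangle=\eta jv_{ij}$ equals $t_i$ for $j\ge J_i$, and has absolute value at most $1$ otherwise. This gives (2). □

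### 4.2 The set associated with an ideal and its extreme points

Fix a coanalytic ideal $\mathcal I$ on $\mathbb N$ and a labelling $b$ as in Lemma 2.4. Choose a dense sequence $(h_k)_{k\ge2}$ in the unit ball of $L^1(\Omega)$, and define

$$\pi_1(m,g)\doteq m,\qquad\pi_k(m,g)\doteq\langle g,h_k\rangle\quad(k\ge2).$$

These functionals separate points, and $|\pi_k(m,g)|\le m$ on $C$.

For $i=(n,k,\sigma)\in\Lambda$, write $i^\frown l\doteq(n,k,\sigma^\frown l)$. To the $n$-th block we assign the indices

$$\Lambda_n\doteq\{0\}\cup\{(p,k,\sigma)\in\Lambda:\ p<n,\ \sigma\ne\emptyset,\ b(\sigma)=n\}.$$

The restriction $p<n$ will allow us to choose the blocks recursively.

Let $\mathcal Y$ be the vector space of all families $x=((z_n)_{n\in\mathbb N},(y_i)_{i\in\Lambda})$, with $z_n=(m_n,g_n)\in\mathbb R\times L^\infty(\Omega)$ and $y_i\in\mathbb R$, such that

$$y_{(n,k,\emptyset)}=\pi_k(z_n)\qquad\forall\,n,k\in\mathbb N. \tag{3}$$

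Let $\mathcal X$ be its convex subset given by $y_0=1$ and $z_n\in C$ for all $n$.

Fix $(\varepsilon_i)\in c_0(\Lambda)$ with $0<\varepsilon_i\le1/4$. For $x\in\mathcal Y$, let $Tx$ be the countable family with the following coordinates:

$$\begin{array}{lll}
\text{(T1)}& m_n, & n\in\mathbb N;\\[2pt]
\text{(T2)}& \varepsilon_iy_i, & i\in\Lambda;\\[2pt]
\text{(T3)}& \varepsilon_i\big(y_i-\sum_{l\le j}y_{i^\frown l}\big), & i\in\Lambda\setminus\{0\},\ j\in\mathbb N;\\[2pt]
\text{(T4)}& 2^{-n}\varepsilon_i\big(j\langle g_n,\gamma_{ij}\rangle-y_i\big), & n\in\mathbb N,\ i\in\Lambda_n,\ j\in\mathbb N.
\end{array}$$

The map $T$ is linear, and it is injective by (T2) and (3). After enumerating the coordinates, we define

$$K(\mathcal I)\doteq T(\mathcal X)\cap B_{c_0},$$

where $B_{c_0}$ is the closed unit ball of $c_0$.

This set is convex and bounded. To see that it is closed, suppose that $x^\nu\in\mathcal X$ and that $Tx^\nu$ converges coordinatewise. Then each $m_n^\nu$ and each $y_i^\nu$ converges. By (3) and $0\le g_n^\nu\le m_n^\nu$, each $g_n^\nu$ converges weak$^*$. The limits form a point $x\in\mathcal X$, and $Tx^\nu\to Tx$ coordinatewise. The same argument shows that $Tx\mapsto g_n$ is weak$^*$ continuous on $K(\mathcal I)$.

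We identify $x$ with $Tx$ when speaking of points of $K(\mathcal I)$. Whenever $x\in\mathcal Y$ and $Tx\in c_0$, (T3) and (T4) give

$$y_i=\sum_{l=1}^\infty y_{i^\frown l}\quad(i\ne0),\qquad\quad y_i=\lim_{j\to\infty}j\langle g_n,\gamma_{ij}\rangle\quad(i\in\Lambda_n). \tag{4}$$

For $x\in K(\mathcal I)$, set $U(x)\doteq\{n\in\mathbb N:z_n\text{ is not pure}\}$.

**Proposition 4.3.** *If $x\in K(\mathcal I)$ and $U(x)\in\mathcal I$, then $x\in\operatorname{ext}K(\mathcal I)$.*

*Proof.* Suppose that $x\pm w\in K(\mathcal I)$. Denote the components of $w$ by $\tilde z_n=(\tilde m_n,\tilde g_n)$ and $\tilde y_i$. They satisfy (3) and (4), and $\tilde y_0=0$.

For $n\notin U(x)$, Lemma 4.2(a) gives $\tilde z_n=sz_n$ for some $s\in\mathbb R$. The second identity in (4), with $i=0$, yields $0=\tilde y_0=sy_0=s$. Hence $\tilde z_n=0$ for $n\notin U(x)$.

Assume that $\tilde y_{(p,k,\sigma)}\ne0$ for some $(p,k,\sigma)$. By the first identity in (4), there is a branch $\tau$ through $\sigma$ with $\tilde y_{(p,k,\tau|l)}\ne0$ for all large $l$. For large $l$, the label $n=b(\tau|l)$ exceeds $p$, so $(p,k,\tau|l)\in\Lambda_n$. The second identity then gives $\tilde g_n\ne0$, and so $n\in U(x)$.

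Thus $U(x)$ contains all but finitely many labels of $\tau$. By Lemma 2.4, this contradicts $U(x)\in\mathcal I$. All the $\tilde y_i$ therefore vanish, and $w=0$ by (3). □

The next proposition is the main step. It provides every remaining point with a continuous family of decompositions.

**Proposition 4.4.** *Let $x\in K(\mathcal I)$ with $U(x)\notin\mathcal I$. There are $n_0\in\mathbb N$ and points $w_M\in\mathcal Y$, for $M\subseteq\mathbb N$, such that $M\mapsto Tw_M$ is continuous into $c_0$, $x\pm w_M\in K(\mathcal I)$, and*

$$U(x+w_M)\subseteq\{1,\dots,n_0\}\cup(\mathbb N\setminus M),\qquad U(x-w_M)\subseteq\{1,\dots,n_0\}\cup M. \tag{5}$$

*Proof.* Choose a branch $\tau$ all of whose labels belong to $U(x)$. Only finitely many coordinates of $Tx$ exceed $1/4$ in absolute value. Choose $n_0$ so that these coordinates involve only $y_0$ and variables $z_n$, $y_{(n,k,\sigma)}$ with $n\le n_0$.

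*Construction.* Given $M$, we define the components $\tilde z_n,\tilde y_i$ of $w_M$ recursively. Set $\tilde y_0\doteq0$. Once $\tilde z_n$ is known, set

$$\tilde y_{(n,k,\sigma)}\doteq\begin{cases}\pi_k(\tilde z_n),&\text{if }\sigma=\tau|l\text{ for some }l\ge0,\\0,&\text{otherwise.}\end{cases} \tag{6}$$

If $n\le n_0$ or $n\notin U(x)$, take $\tilde z_n\doteq0$. Otherwise, let $s\doteq1$ if $n\in M$, and $s\doteq-1$ if $n\notin M$. The numbers $\tilde y_i$, $i\in\Lambda_n$, are already defined. Apply Lemma 4.2(b) to $z_n$ with

$$t_i\doteq y_i+s\tilde y_i\quad(i\in\Lambda_n),\qquad t_i\doteq0\quad(i\notin\Lambda_n).$$

Let $z_n'$ be the resulting pure block and take $\tilde z_n\doteq s(z_n'-z_n)$. We make these choices so that $\tilde z_n$ depends only on $M\cap\{1,\dots,n\}$.

Both $z_n+s\tilde z_n=z_n'$ and $z_n-s\tilde z_n=z_n+(z_n-z_n')$ lie in $C$. Hence $x\pm w_M\in\mathcal X$, and the blocks of these points satisfy (5). Moreover, $z_n-z_n'\in C$ gives

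$$|\pi_k(\tilde z_n)|\le m_n\le1,\qquad|\tilde y_i|\le1.$$

*Estimates.* The coordinates of $Tw_M$ of type (T1) are bounded by $m_n$, and those of types (T2) and (T3) by $\varepsilon_i$. By (6), for each $i$ the coordinates of type (T3) vanish for all $j$ beyond a bound independent of $M$.

A coordinate of type (T4) vanishes if $n\le n_0$, because all earlier blocks are unchanged. It also vanishes if $n\notin U(x)$, because no node of $\tau$ has label $n$. In the remaining case,

$$s\big(j\langle\tilde g_n,\gamma_{ij}\rangle-\tilde y_i\big)=\big(j\langle g_n',\gamma_{ij}\rangle-t_i\big)-\big(j\langle g_n,\gamma_{ij}\rangle-y_i\big). \tag{7}$$

By (2), we obtain in all cases

$$|(Tw_M)_{n,i,j}|\le|(Tx)_{n,i,j}|+d_{n,i},\qquad d_{n,i}\doteq2^{-n}(2\varepsilon_i+|\varepsilon_iy_i|). \tag{8}$$

*Continuity.* Both $(\varepsilon_i)$ and $(\varepsilon_iy_i)$ belong to $c_0(\Lambda)$. Hence, for each $\delta>0$, only finitely many pairs $(n,i)$ have $d_{n,i}>\delta$. For a fixed pair, (7) tends to zero as $j\to\infty$, by (2) and (4). This convergence is uniform in $M$, since (7) depends only on $M\cap\{1,\dots,n\}$.

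Together with the other estimates, this shows that the coordinatewise supremum $\sup_M|Tw_M|$ belongs to $c_0$. Each coordinate of $Tw_M$ is locally constant in $M$, so $M\mapsto Tw_M$ is continuous into $c_0$.

*Membership in the unit ball.* At coordinates where $|Tx|>1/4$, we have $Tw_M=0$ by the choice of $n_0$. For $n>n_0$ we have $d_{n,i}\le3/8$. The estimates above thus give $|Tx\pm Tw_M|\le\frac14+\frac14+\frac38<1$ at every other coordinate. Hence $x\pm w_M\in K(\mathcal I)$. □

**Corollary 4.5.** *One has $\operatorname{ext}K(\mathcal I)=\{x\in K(\mathcal I):U(x)\in\mathcal I\}$.*

*Proof.* One inclusion is Proposition 4.3. If $U(x)\notin\mathcal I$, then $U(x)$ is infinite, whereas $U(x+w_{\mathbb N})$ is finite by (5). Thus $w_{\mathbb N}\ne0$, and $x$ is not extreme. □

We call $g\in L^\infty(\Omega)$ *simple* if it takes finitely many values outside a null set.

**Proposition 4.6.** *There is $\bar x\in K(\mathcal I)$ none of whose components $g_n$ is simple.*

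*Proof.* Let $\theta(\omega,s)\doteq s$. Then $\theta$ is not simple, and $\Gamma\theta=0$. Fix any branch $\tau$ and set $y_0\doteq1$. As in (6), once $z_n$ is known, set $y_{(n,k,\sigma)}\doteq\pi_k(z_n)$ for the initial segments $\sigma$ of $\tau$, and $y_{(n,k,\sigma)}\doteq0$ for the other nodes.

To define $z_n$, apply Lemma 4.2(b) to the block $2^{-n}(1,\theta)$, with $t_i=y_i$ on $\Lambda_n$ and $t_i=0$ elsewhere. With $z_n'$ the resulting pure block, take

$$z_n\doteq2^{-n}(1,\theta)+z_n'.$$

Then $g_n$ is not simple, $m_n\le2^{1-n}$, and $|y_i|\le1$ for all $i$. The coordinates of types (T2) and (T3) are bounded by $\varepsilon_i$, and those of type (T4) by $2^{1-n}\varepsilon_i$. With the other indices fixed, those of types (T3) and (T4) vanish for large $j$. Hence the resulting point $\bar x\in\mathcal X$ satisfies $T\bar x\in B_{c_0}$. □

### 4.3 Proof of the main theorem and consequences

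*Proof of Theorem 4.1.* For (a), use (F2) to choose a Borel set $P\subseteq\{0,1\}^{\mathbb N}$ outside $\mathbf\Sigma^0_{\alpha+1}$, and let $\mathcal I$ be a Borel ideal coding $P$. For (b), let $\mathcal I$ be the ideal of Proposition 2.3(b). In both cases take $K\doteq K(\mathcal I)$.

*Failure of (1).* Set

$$V\doteq\big\{x\in K:\ \{n:g_n\text{ is not simple}\}\in\mathcal I\big\}.$$

The simple functions form a vector space, and $\mathcal I$ is an ideal. Hence $V=K\cap\operatorname{span}V$, and in particular $V$ is convex. It contains $\operatorname{ext}K$ by Corollary 4.5, and it misses the point $\bar x$ of Proposition 4.6. Thus $\bar x\notin\operatorname{span}(\operatorname{ext}K)$, and the function equal to $0$ on $V$ and to $1$ elsewhere is quasiconvex and violates (1).

To find the complexity of $V$, note that the functions $0\le g\le1$ taking at most $k$ values form an $L^2$-closed set. On $\{0\le g\le1\}$, every $L^2$-open set is weak$^*$ Borel, because $L^2(\Omega)$ is separable and its closed balls are weakly closed. The map $x\mapsto\{n:g_n\text{ is not simple}\}$ is therefore Borel on $K$. It follows that $V$ is Borel in case (a) and coanalytic in case (b).

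*Validity of (1).* Let $f$ be a quasiconvex function of the stated class, and let $x\in K$. Suppose that $f(e)<f(x)$ for every $e\in\operatorname{ext}K$. Then $B\doteq\hat S_{f(x)}(f)$ is convex, contains $\operatorname{ext}K$, and misses $x$. In particular $U(x)\notin\mathcal I$, so Proposition 4.4 applies. Set

$$\mathcal A^\pm\doteq\{M\subseteq\mathbb N:x\pm w_M\in B\}.$$

These two sets are disjoint, since $B$ is convex and $x\notin B$. By (5) and Proposition 4.3,

$$\mathcal I^*\subseteq\mathcal A^+,\qquad\mathcal I\subseteq\mathcal A^-. \tag{9}$$

In case (a), $\mathcal A^+\in\mathbf\Sigma^0_{\alpha+1}$ by (F1) and continuity. If $t\mapsto M_t$ is a coding map for $P$, then (9) gives $P=\{t:M_t\in\mathcal A^+\}$. Thus $P\in\mathbf\Sigma^0_{\alpha+1}$, a contradiction.

In case (b), $B$ is a countable union of analytic sublevel sets, so $\mathcal A^+$ and $\mathcal A^-$ are analytic. By (F3), some Borel set $\mathcal B$ contains $\mathcal A^+$ and misses $\mathcal A^-$. By (9) and the choice of $\mathcal I$, every Borel subset of $\{0,1\}^{\mathbb N}$ is a continuous preimage of $\mathcal B$. This contradicts (F2).

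Hence some $e\in\operatorname{ext}K$ satisfies $f(e)\ge f(x)$. Since $x$ is arbitrary, (1) follows. □

**Remark 4.7.** For each set of Theorem 4.1, some linear functional on $c_0$, necessarily discontinuous, vanishes on $\operatorname{ext}K$ and equals $1$ at $\bar x$. Thus the conclusion of [6, Corollary 3.9], which concerns arbitrary real-valued convex functions, fails on these sets as well.

**Remark 4.8.** In Theorem 4.1(a), the least Baire class in which (1) fails is a countable ordinal greater than $\alpha$; we have not determined its exact value. By Proposition 3.4, the set in Theorem 4.1(b) cannot be weakly compact. We do not know whether the sets in part (a) can be chosen compact when $\alpha\ge2$.
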